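# When Censoring Hides a Wrong Regression Function: The Converse to Uniform Consistency of the Error Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error density in censored regression can be estimated by smoothing the Kaplan–Meier estimator of the residuals. This estimator is known to be uniformly consistent on compact intervals when the regression function is estimated well enough. We ask whether the converse holds. The errors are assumed independent of the covariate $X$ and the censoring variable, with a positive, smooth, strictly log-concave density $f$. The fitted regression is assumed to converge, faster than the bandwidth, to a limit with bounded error $d$. Let $s_0$ be the limit of $f'/f$ at $-\infty$. If censoring may depend on $X$, a nonzero $d$ leaves the estimator consistent under some censoring law exactly when $s_0<\infty$ and $\mathsf E e^{s_0d(X)}=1$. If censoring is independent of $X$, this can happen for some $d$ exactly when $f(t)$ is asymptotic to a multiple of $e^{s_0t}$ at $-\infty$. So the converse fails for Weibull and log-logistic regression and holds for log-normal regression. For $|d|\le1$ and unknown covariate-dependent censoring, we also find the minimax rate at which $d$, averaged over uncensored observations, can be detected from the censored residuals alone. For normal errors it is $(\log n)^{-1/2}$.

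**Keywords:** Censored data, regression residuals, Kaplan–Meier estimator, uniform consistency, misspecification, log-concavity.

**AMS Subject Classification:** 62N02, 62N03, 62G07.

## §1. Introduction

Let $(X_i,Y_i,C_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,C)$, where $X\in[0,1]$ and
$$Y=m(X)+\varepsilon .\tag{1.1}$$
The error $\varepsilon$ has distribution function $F$ and density $f$. We observe $X_i$, $\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. An estimator $m_n$ of $m$ gives censored residuals $\widehat z_i=\min(Y_i,C_i)-m_n(X_i)$. With $N_n(t)=\sum_iI(\widehat z_i>t)$, their Kaplan–Meier (K-M) estimator and its smoothed version are
$$\widehat F_n(t)=1-\prod_{i:\ \widehat z_i\le t,\ \delta_i=1}\frac{N_n(\widehat z_i)}{N_n(\widehat z_i)+1},\qquad \widehat f_n(t)=\frac1h\int K\Big(\frac{t-y}{h}\Big)\,\mathrm d\widehat F_n(y),\tag{1.2}$$
where $K$ is a kernel and $h=h(n)$ a bandwidth. How $\widehat F_n$ is defined beyond the largest residual will not matter.

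An estimator of this type was introduced by Van Keilegom and Veraverbeke [1]. Zhou, Shi and Zhao [2] proved, under regularity conditions, that $\widehat f_n$ is uniformly consistent on compact intervals whenever $\sup|m_n-m|$ is of smaller order than $h$. We study the converse. *If $m_n$ converges to some function $m_0$ and $\widehat f_n$ still converges to $f$, must $m_0$ equal $m$?*

For complete data with $\varepsilon$ independent of $X$, the answer is yes. Put $D=m_0(X)-m(X)$. If $\varepsilon-D$ has the law of $\varepsilon$, the characteristic function of $D$ equals one near the origin, so $D=0$. Facts of this kind underlie the lack-of-fit test in [3]. Tests that compare K-M estimators of censored residuals were developed in [4, 5], and plots of Cox–Snell residuals [6] rest on a similar idea.

With censoring the argument breaks down. A wrong regression function makes the residual and its censoring value dependent, so $\widehat F_n$ need not estimate the law of $\varepsilon-D$. This dependence is familiar from least squares estimation with censored data [7]. Residual plots are also known to be affected by the estimation of parameters and baseline hazards [8, 9]. The closest construction we know is due to Bladt, Henzi, van den Heuvel and Ziegel [10, Appendix B]. They use censoring to reweight two groups, so that the pooled K-M limit leaves the range of the group distributions. We also use censoring to reweight, but our purpose is to reproduce $F$ exactly. We know of no earlier characterization of when this is possible.

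For smooth, strictly log-concave errors and bounded $m_0-m$, we show that the left tail of $f$ decides the question. Theorem 3.2 lists all regression errors that covariate-dependent censoring can hide. Theorem 3.3 settles the question when $C$ is independent of $X$, as in [2]. Theorems 4.1 and 4.2 give the exact order of the regression error that can be almost hidden. They show that for normal errors the converse, although true, is only logarithmically stable.

Section 2 contains the assumptions and notation. Section 3 treats the converse, Section 4 its stability, and Section 5 gives examples.

## §2. Assumptions and Some Notations

For a measurable function $m_0$, write $d=m_0-m$ and
$$D=d(X),\quad U=m_0(X),\quad R=C-U,\quad Z=\min(\varepsilon-D,R),\quad \delta=I(\varepsilon-D\le R).$$
Thus $Z$ is the censored residual computed from $m_0$. The following two assumptions are in force throughout.

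**(A1)** $\varepsilon$ is independent of $(X,C)$. The variable $C$ takes values in $(-\infty,\infty]$, and $\mathsf P(C-m(X)>t)>0$ for all $t$. Also $\mathsf E|m(X)|<\infty$, and $|d|\le B$ for some constant $B$.

**(A2)** $f$ is positive and continuously differentiable on $\mathbb R$, $f'$ is bounded, and $\log f$ is strictly concave.

We need not center $\varepsilon$, since a constant can be moved into $m$ and $m_0$. For fixed $f$, a *model* is a choice of $m$, $m_0$ and the law of $(X,C)$ satisfying (A1). The next assumption is needed only for statements about $\widehat f_n$.

**(A3)** The conditional density of $C$ given $X$ exists and is bounded by a constant. The kernel $K$ is a density of bounded variation supported on $[-1,1]$. Moreover $h\to0$, $nh^2\to\infty$ and $\sup_x|m_n(x)-m_0(x)|=o_p(h)$.

A bar denotes a survival function, and $x^\pm=\max(\pm x,0)$. Put
$$\lambda=f/\overline F,\qquad \Lambda=-\log\overline F,\qquad s=f'/f,\qquad s_0=\lim_{t\to-\infty}s(t)\in(0,\infty].$$
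By log-concavity, $s$ is strictly decreasing, while $\lambda$ and $F/f$ are increasing.

Let $H(t)=\mathsf P(Z\le t)$ and $H^u(t)=\mathsf P(Z\le t,\delta=1)$. Then $\overline H(t)=\mathsf E[\overline F(t+D)I(R>t)]>0$. Define
$$\lambda_*(t)=\frac{\mathsf E[f(t+D)I(R>t)]}{\overline H(t)},\qquad \Lambda_*(t)=\int_{-\infty}^t\lambda_*,\qquad F_*=1-e^{-\Lambda_*},\qquad f_*=\lambda_*\overline F_* .$$
Since $\lambda_*(t)$ is a weighted average of $\lambda(t+D)$, it lies between $\lambda(t-B)$ and $\lambda(t+B)$. So $F_*$ is a distribution function.

We have $\mathrm dH^u=\lambda_*\overline H\,\mathrm dt$, and hence $\overline G_*=\overline H/\overline F_*$ is nonincreasing. It follows, as in Tsiatis [11], that
$$(Z,\delta)\text{ has the law of an observation from }F_*\text{ censored independently by }G_*.\tag{2.1}$$

**Definition.** The function $m_0$ is *hidden* if $\mathsf P(D\neq0)>0$ and $F_*=F$.

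By (2.1), the residuals of a hidden $m_0$ are distributed exactly as an independently censored sample from the true error law.

For $a\in\mathbb R$ let
$$\varphi_a(t)=\frac{f(t+a)}{\lambda(t)}-\overline F(t+a),\qquad k(t)=\mathsf E[\varphi_D(t)I(R>t)].$$
Then $\overline H(\lambda_*-\lambda)=\lambda k$. Since $k$ is right-continuous,
$$F_*=F\iff k\equiv0.\tag{2.2}$$
Integration gives
$$\int_{-\infty}^t\lambda k=\mathsf E\big[(\Lambda_*-\Lambda)(Z\wedge t)\big].\tag{2.3}$$

## §3. The Converse to Uniform Consistency

We begin with the properties of $\varphi_a$ on which the constructions depend.

**Lemma 3.1** (i) For $a\ne0$, $\varphi_a$ has the sign of $a$, and $|\varphi_a(t)|$ decreases strictly to $0$ as $t\to\infty$. Also $\varphi_a\ge-1$.

(ii) $\varphi_a(-\infty)=e^{s_0a}-1$ for $a\ne0$. When $s_0=\infty$, this means $+\infty$ for $a>0$ and $-1$ for $a<0$.

(iii) $f(t)\varphi_{-a}(t)=-f(t-a)\varphi_a(t-a)$.

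(iv) If $s_0<\infty$, then $\varphi_a'(t)$ is bounded uniformly in $t\in\mathbb R$ and $|a|\le B$.

**Proof** Since $(1/\lambda)'=-1-s/\lambda$,
$$\varphi_a'(t)=\frac{f(t+a)}{\lambda(t)}\,[s(t+a)-s(t)].\tag{3.1}$$
This has the sign of $-a$. As $\lambda$ is increasing, $\varphi_a(+\infty)=0$, and (i) follows.

Next write
$$\varphi_a(t)=\overline F(t)\exp\Big(\int_t^{t+a}s\Big)-\overline F(t+a),\tag{3.2}$$
which gives (ii). The expression $f(t)\varphi_a(t)=f(t+a)\overline F(t)-f(t)\overline F(t+a)$ changes sign when $t$ and $t+a$ are exchanged, which gives (iii).

For (iv) and $t\le0$, both $f(t+a)/\lambda(t)\le f(t+a)/f(t)$ and the bracket in (3.1) are bounded. For $t\ge0$, write $\varphi_a'=[f'(t+a)-f(t+a)s(t)]/\lambda(t)$. Then use $\lambda(t)\ge\lambda(0)$ and $-\lambda(t)\le s(t)\le s(0)$; the lower bound on $s$ holds because $\lambda'=\lambda(\lambda+s)\ge0$. □

The first theorem identifies the limit of the estimator. Its proof adapts the perturbation argument of [2].

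**Theorem 3.1** Under (A1)–(A3), $\sup_{t\le T}|\widehat f_n(t)-f_*(t)|=o_p(1)$ for every real $T$. Hence $\widehat f_n$ is uniformly consistent for $f$ on all compact intervals if and only if $F_*=F$.

**Proof** Let $\widehat H_n$ and $\widehat H^u_n$ be the empirical versions of $H$ and $H^u$ computed from $(\widehat z_i,\delta_i)$. The variable $Z$ has a bounded density, and $\max_i|\widehat z_i-Z_i|=o_p(h)$. Monotonicity and the Dvoretzky–Kiefer–Wolfowitz inequality [12] therefore give
$$\sup|\widehat H_n-H|+\sup|\widehat H_n^u-H^u|=o_p(h)+O_p(n^{-1/2})=o_p(h).$$
With probability tending to one, $N_n(T+1)\ge n\overline H(T+1)/2$. Then, uniformly in $t\le T+1$,
$$-\log(1-\widehat F_n(t))=\int_{-\infty}^t\frac{\mathrm d\widehat H^u_n}{1-\widehat H_n}+O(1/n).$$
Replacing $\widehat H_n$ by $H$ costs $o_p(h)$. So does replacing $\widehat H_n^u$ by $H^u$, by integration by parts, because $1/\overline H$ is monotone and bounded on this range. Thus $\sup_{t\le T+1}|\widehat F_n-F_*|=o_p(h)$.

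As $K$ has bounded variation, replacing $\widehat F_n$ by $F_*$ in (1.2) changes $\widehat f_n(t)$ by $o_p(1)$, uniformly in $t\le T$. Finally, $R$ has no atoms, so $f_*$ is continuous, and it vanishes at $-\infty$. Its kernel smoothing therefore converges to it uniformly on $(-\infty,T]$. □

Now let the censoring depend on $X$.

**Theorem 3.2** Assume (A2). Fix the law of $X$ and functions $m,m_0$ with $\mathsf E|m(X)|<\infty$, $d$ bounded and $\mathsf P(D\ne0)>0$. There is a conditional law of $C$ given $X$, satisfying (A1), under which $m_0$ is hidden if and only if
$$s_0<\infty\quad\text{and}\quad\mathsf Ee^{s_0D}=1.\tag{3.3}$$
When (3.3) holds, $C$ can be chosen with a continuous, uniformly bounded conditional density.

In particular, if $s_0<\infty$, then every $m_0$ for which $D$ is bounded and nonconstant is hidden by some censoring law once its intercept has been adjusted.

**Proof** Suppose $k\equiv0$. Then
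$$\mathsf E[\varphi_D(t)^+I(R>t)]=\mathsf E[\varphi_D(t)^-I(R>t)]\le1\quad\text{for all }t.$$
If $s_0=\infty$, Fatou's lemma as $t\to-\infty$ shows that $D\le0$ almost surely. Both sides then vanish for all $t$, which forces $D=0$, a contradiction. So $s_0<\infty$, and dominated convergence gives $0=k(-\infty)=\mathsf Ee^{s_0D}-1$.

Conversely, assume (3.3) and put $A_\pm(t)=\mathsf E[\varphi_D(t)^\pm]$. By (3.3) and Lemma 3.1, the two functions have the same value $A_0\in(0,\infty)$ at $-\infty$. Both are positive, decrease to $0$, and have bounded continuous derivatives. Let $C=m_0(X)+R$, where
$$\mathsf P(R>t\mid X)=\begin{cases}A_-(t)/A_0,&D\ge0,\\ A_+(t)/A_0,&D<0.\end{cases}$$
Then (A1) holds and $k=(A_+A_--A_-A_+)/A_0=0$.

For the last assertion, subtract $s_0^{-1}\log\mathsf Ee^{s_0D}$ from $m_0$. □

When $C$ is independent of $X$, a single censoring law must serve all covariate values. The dividing line then moves.

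**Theorem 3.3** Under (A2), the following are equivalent.

(a) There is a model with $C$ independent of $X$ in which $m_0$ is hidden.

(b) $s_0<\infty$, and $f(t)e^{-s_0t}$ has a finite limit as $t\to-\infty$.

If (b) holds, then for every $b>0$ the model can be chosen with $|D|=b$, with $m$ and $m_0$ bounded, and with $C$ having a bounded continuous density.

**Proof** Write $\overline L(y)=\mathsf P(C>y)$. Independence gives
$$k(t)=\mathsf E[\varphi_D(t)\overline L(t+U)].\tag{3.4}$$

Assume (b). Since $s<s_0$, the function $f(y)e^{-s_0y}$ decreases from a finite positive limit to $0$. So does $\varphi_b$. Both have bounded continuous derivatives. Hence, for a suitable $\kappa>0$,
$$\overline L(y)=\kappa f(y)\varphi_b(y)e^{-s_0y}$$
is a positive survival function with a bounded continuous density.

Take $X$ uniform and $p=1/(1+e^{s_0b})$. Let $(m,m_0)=(-2b,-b)$ on $[0,p]$ and $(m,m_0)=(b,0)$ on $(p,1]$. By Lemma 3.1(iii),
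$$\begin{aligned}k(t)&=p\,\varphi_b(t)\overline L(t-b)+(1-p)\varphi_{-b}(t)\overline L(t)\\&=\kappa\,\varphi_b(t)\varphi_b(t-b)f(t-b)e^{-s_0t}\,[\,pe^{s_0b}-(1-p)\,]=0.\end{aligned}$$
This proves (a).

Assume (a). By Theorem 3.2, $s_0<\infty$ and $\gamma=e^{s_0D}-1$ has mean zero. Put
$$\sigma=s_0-s>0,\qquad \Sigma(x)=\int_{-x}^0\sigma=\log\frac{f(-x)e^{s_0x}}{f(0)}.$$
We must show that $\Sigma$ is bounded. Suppose that $\Sigma(x)\to\infty$.

Let $\eta_a(t)=e^{s_0a}-1-\varphi_a(t)$. From (3.4), $k\equiv0$ and $\mathsf E\gamma=0$,
$$\mathsf E[\eta_D(t)\overline L(t+U)]=\mathsf E\big[\gamma\,\{\overline L(t+U)-\overline L(t)\}\big].\tag{3.5}$$
Since $\int|\overline L(t+v)-\overline L(t)|\,\mathrm dt\le|v|$, with $\gamma$ bounded and $\mathsf E|U|<\infty$, the right side is integrable over $t\in\mathbb R$.

Put $S_a(t)=\int_t^{t+a}\sigma$. By (3.2), uniformly in $t\le0$ and $|a|\le B$,
$$\eta_a(t)=e^{s_0a}\big(1-e^{-S_a(t)}\big)+O(F(t+B)).$$
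The remainder is integrable on $(-\infty,0]$. The function $S_a$ has the sign of $a$, is uniformly bounded there, and tends to $0$ at $-\infty$. By Fubini's theorem, $\int_{-x}^0S_a=a\Sigma(x)+O(1)$ uniformly in $|a|\le B$. For fixed $v$ we also have $\overline L(t+v)\to1$ as $t\to-\infty$. Consequently
$$\frac1{\Sigma(x)}\int_{-x}^0\eta_a(t)\overline L(t+v)\,\mathrm dt\longrightarrow ae^{s_0a}\qquad(x\to\infty),$$
and for large $x$ the left side is bounded uniformly in $(a,v)$.

Dominated convergence and (3.5) now give $\mathsf E[De^{s_0D}]=0$. But $ye^y>e^y-1$ for $y\ne0$, so $s_0\mathsf E[De^{s_0D}]>\mathsf E\gamma=0$. This contradiction proves (b). □

In the constructions of Theorems 3.2 and 3.3, $C-m(X)$ is independent of $\varepsilon$, unbounded above, and has a bounded continuous density. They therefore satisfy the distributional assumption (A1) of [2].

## §4. Stability of the Converse

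When $s_0=\infty$ nothing is hidden exactly, but a sizeable error may be almost hidden. We measure the regression error by $\mathsf E(\delta|D|)$. Some such weighting is needed, because a subpopulation can be censored arbitrarily early. Define
$$\omega(u)=\sup\Big\{\mathsf E(\delta|D|):\ \text{models with }|d|\le1\text{ and }\sup_t|F_*(t)-F(t)|\le u\Big\},$$
$$t_u=F^{-1}(u),\qquad \rho(u)=\frac{u}{f(t_u)} .$$
The function $\rho$ is increasing and tends to $1/s_0$ as $u\to0$. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $f$.

From now on, $T+1$ is the mode of $f$. Put
$$p(u)=\mathsf P(\delta=1,Z\le t_u),\qquad \xi=\delta I(Z\le T)-\Lambda(Z\wedge T),\qquad M=\mathsf E\xi=\int_{-\infty}^T\lambda k .$$
The bounded variable $\xi$ is a martingale residual in the sense of [13]. We need two lemmas.

**Lemma 4.1** In every model with $|d|\le1$, and for every $u\le F(T)$,
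$$\mathsf E(\delta|D|)\lesssim \frac{p(u)}{f(t_u)}+|M|.$$

**Proof** Let $J=\mathsf E[D^+I(R>t_u)]$. As $f$ increases on $[t_u,t_u+1]$,
$$p(u)\ge\mathsf E[F(t_u+D)I(R>t_u)]\ge f(t_u)J.$$
If $\delta=1$ and $R\le t_u$, then $Z\le t_u$. Hence
$$\mathsf E(\delta D^+)\le p(u)+J\lesssim p(u)/f(t_u).$$

Write $M=M_+-M_-$, where $M_\pm=\int_{-\infty}^T\lambda(t)\,\mathsf E[\varphi_D(t)^\pm I(R>t)]\,\mathrm dt$. Since $\lambda(t)\varphi_a(t)\le f(t+a)$, the range $t\le t_u$ contributes at most $p(u)$ to $M_+$. For $0\le a\le1$,
$$\int_{-\infty}^T\lambda\varphi_a=F(T+a)-F(T)+\int_{-\infty}^T\lambda(t)[\overline F(t)-\overline F(t+a)]\,\mathrm dt\lesssim a .$$
So the range $t>t_u$ contributes $\lesssim J$. Thus $M_+\lesssim p(u)/f(t_u)$.

For $0<a\le1$,
$$\lambda(t)|\varphi_{-a}(t)|=\lambda(t)\overline F(t-a)-f(t-a)\ge f(t)-f(t-a).$$
Because $f/F$ is decreasing, for every $r\in(-\infty,\infty]$,
$$\int_{-\infty}^{r\wedge T}\lambda|\varphi_{-a}|\ge F(r\wedge T)-F(r\wedge T-a)\ge F(r\wedge T)\big(1-e^{-af(T)/F(T)}\big)\gtrsim aF(r).$$
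Also $\mathsf P(\delta=1\mid D=-a,R=r)\le F(r)$. Hence $\mathsf E(\delta D^-)\lesssim M_-\le M_++|M|$. □

**Lemma 4.2** Suppose that $D\le\rho(u)$ and $R>t_u$ almost surely, and that $k(t)=0$ for $t\ge t_u$. Then $F_*(t_u)\le3u$ and $\sup|F_*-F|\le3u$.

**Proof** For $t\le t_u$ there is no censoring, so $F_*(t)=\mathsf EF(t+D)$. Concavity of $\log F$ gives $F(t_u+\rho(u))\le eu\le3u$. This proves both bounds on $(-\infty,t_u]$. On $[t_u,\infty)$ the ratio $\overline F_*/\overline F$ is constant, so $|F_*-F|$ is nonincreasing there. □

**Theorem 4.1** Assume (A2), and allow $C$ to depend on $X$.

(a) $\omega(u)\asymp\rho(u)$ as $u\to0$.

(b) Let $f$ be known. Consider tests, based only on $(Z_i,\delta_i)$, $i\le n$, of
$$\mathcal H_0:\ D=0\ \text{a.s.}\qquad\text{against}\qquad\mathcal H_1(a):\ |d|\le1,\ \ \mathsf E(\delta|D|)\ge a\rho(1/n),$$
where the law of $(X,C)$ is unknown under both hypotheses. For each $\alpha\in(0,1)$ there are $0<a_1<a_2$ such that, for all large $n$:

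- some test has both error probabilities at most $\alpha$, uniformly over $\mathcal H_0$ and $\mathcal H_1(a_2)$;
- for every test, the maximal error probabilities over $\mathcal H_0$ and $\mathcal H_1(a_1)$ add up to at least $1-\alpha$.

**Proof** *Upper bounds.* Let $\sup|F_*-F|\le u$ with $u$ small. By (2.1), $p(u)\le F_*(t_u)\le2u$. By (2.3), $|M|\lesssim u\lesssim\rho(u)$. Lemma 4.1 gives $\omega(u)\lesssim\rho(u)$.

For (b), reject when
$$\sum_i\delta_iI(Z_i\le t_{1/n})\ge\kappa\qquad\text{or}\qquad\Big|\sum_i\xi_i\Big|\ge\kappa\sqrt n .$$
Under $\mathcal H_0$ we have $np(1/n)\le1$ and $M=0$. The Markov and Chebyshev inequalities give level $\alpha$ for large $\kappa$.

Since $f(t)^2=2\int_{-\infty}^tff'\le2\|f'\|_\infty F(t)$, we have $\rho(1/n)\gtrsim n^{-1/2}$. Under $\mathcal H_1(a_2)$, Lemma 4.1 therefore shows that $np(1/n)\gtrsim a_2$ or $\sqrt n|M|\gtrsim a_2$. In either case, Chebyshev's inequality gives power at least $1-\alpha$ when $a_2$ is large.

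*Lower bounds.* Let $u\le F(T)$ and $b=\min(1,\rho(u))\asymp\rho(u)$. Take $X$ uniform. Let $D=b$ with probability $\pi$ and $D=-1$ otherwise, where
$$\pi=\frac{|\varphi_{-1}(t_u)|}{|\varphi_{-1}(t_u)|+\varphi_b(t_u)} .$$
By Lemma 3.1 we may define the censoring by
$$\mathsf P(R>t\mid D=b)=\frac{\varphi_{-1}(t\vee t_u)}{\varphi_{-1}(t_u)},\qquad \mathsf P(R>t\mid D=-1)=\frac{\varphi_b(t\vee t_u)}{\varphi_b(t_u)} .$$
Then $k(t)=0$ for $t\ge t_u$, and Lemma 4.2 applies.

Since $f(t)=\int_{-\infty}^tsf\ge s(t)F(t)$, we have $bs(t_u)\le1$. So $\varphi_b(t_u)\le e$ by (3.2), and $\pi\ge|\varphi_{-1}(t_u)|/4$. Consequently $\mathsf P(D=b,R>T)\ge|\varphi_{-1}(T)|/4$, and
$$\mathsf E(\delta|D|)\ge b\,F(T)\,|\varphi_{-1}(T)|/4\gtrsim\rho(u).$$
Thus $\omega(3u)\gtrsim\rho(u)$. For $0<\theta\le1$ and $u\le F(T)$ we have $\rho(\theta u)\ge\theta\rho(u)$, because $f$ increases up to $T$. This completes (a).

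Compare this model with the null model in which $D=0$ and $R$ has the law $G_*$ of (2.1). Neither model has censoring up to $t_u$, and their hazards agree after $t_u$. So the two conditional laws of $(Z,\delta)$ given $Z>t_u$ coincide. In both models $\mathsf P(Z\le t_u)\le3u$. The total variation distance between the two samples is therefore at most $3nu$.

Take $u=\alpha/(3n)$. The distance is then at most $\alpha$, while $\rho(u)\ge(\alpha/3)\rho(1/n)$. This proves (b). □

For standard normal errors, $\rho(u)\sim(2\log(1/u))^{-1/2}$. Without censoring, the supremum defining $\omega(u)$ would be $O(\sqrt u)$, because $\mathsf P(|\varepsilon|\le1)-\mathsf P(|\varepsilon-a|\le1)\gtrsim a^2$ for $|a|\le1$. The next theorem shows that making $C$ independent of $X$ does not restore a polynomial rate.

**Theorem 4.2** Let $f$ be the standard normal density. Define $\omega_0(u)$ as $\omega(u)$, but over models in which $C$ is independent of $X$ and $|m_0|\le1$. Then
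$$\omega_0(u)\asymp\frac1{\log(1/u)}\qquad(u\to0).$$

**Proof** Put $\tau=-t_u\sim\sqrt{2\log(1/u)}$, and take $u$ small.

*Lower bound.* Let $b=\tau^{-2}$, so that $b\le\rho(u)$. Put
$$W(t)=f(t)\varphi_b(t)=\int_0^\infty f(t+b)f(t+x)(1-e^{-bx})\,\mathrm dx .$$
The integrand is log-concave in $(t,x)$. Marginals of log-concave functions are log-concave [14], so $W$ is log-concave. Also $e^{t^2}W(t)$ is the Laplace transform of a positive measure, and hence log-convex. Thus $0\le-(\log W)''\le2$.

By Lemma 3.1(iii), the function
$$q(t)=\log\frac{|\varphi_{-b}(t)|}{\varphi_b(t)}=\log\frac{W(t-b)}{W(t)}$$
satisfies $0\le q'\le2b$. Define
$$r(t)=q(t\vee t_u)-q(t_u),\qquad\overline L(y)=\exp\Big(-\sum_{j\ge0}r(y-j)\Big).$$
The sum is finite. The function $\overline L$ is positive and nonincreasing, equals $1$ up to $t_u$, and satisfies $\overline L(t)=\overline L(t-1)e^{-r(t)}$.

Let $C$ have survival function $\overline L$. Let $(D,U)=(b,-1)$ with probability $\pi$ and $(D,U)=(-b,0)$ otherwise, where $\pi/(1-\pi)=e^{q(t_u)}$. By (3.4),
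$$k(t)=\varphi_b(t)\overline L(t-1)\big[\pi-(1-\pi)e^{q(t)-r(t)}\big]=0\qquad(t\ge t_u),$$
so Lemma 4.2 applies. Moreover $-\log\overline L(0)\le2b\sum_{j\ge0}(\tau-j)^+\le b(\tau+1)^2\le2$. Hence
$$\mathsf E(\delta|D|)\ge b\,\mathsf P(C>0)\,\mathsf P(Y\le0)\ge be^{-2}F(-1).$$
Thus $\omega_0(3u)\gtrsim\tau^{-2}$.

*Upper bound.* Consider a model with $\sup|F_*-F|\le u$. Write $\zeta$ for any term that is $O(\tau^{-j})$ for every $j$, uniformly over such models. Let $A=1-\log\overline L(-\tau/8)\ge1$. If $\delta=1$ and $C\le-\tau/8$, then $\varepsilon\le2-\tau/8$. Therefore
$$\mathsf E(\delta|D|)\le e^{1-A}\,\mathsf E|D|+\zeta .\tag{4.1}$$
We may assume $e^{1-A}\ge\tau^{-2}$. It then suffices to prove $\mathsf E|D|\lesssim A^2/\tau^2$.

By (2.3), $|\int_{-\infty}^t\lambda k|\le4u$ for $t\le0$. As $1/\lambda$ is decreasing, the second mean value theorem gives, for every interval $I\subset[-\tau/2,0]$,
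$$\Big|\int_Ik\Big|\le\frac{8u}{f(\tau/2)}=\zeta .\tag{4.2}$$

Each of $[-\tau/2,-3\tau/8]$ and $[-\tau/4,-\tau/8]$ contains at least $\tau/25$ nonoverlapping intervals of length $3$. So each contains one on which $-\log\overline L$ increases by at most $\eta=25A/\tau$, and $\eta\le1/2$ for small $u$. Let $I_1$ and $I_2$ be the middle thirds of these two intervals.

For $t\in I_j$ we have $(1-\eta)\ell_j\le\overline L(t+U)\le\ell_j$, with a constant $\ell_j\ge\tau^{-2}$. Hence (3.4) and (4.2) give
$$\Big|\int_{I_j}\mathsf E\varphi_D\Big|\le\eta\int_{I_j}\mathsf E|\varphi_D|+\zeta .\tag{4.3}$$

For $x\in[\tau/8,\tau/2]$, formula (3.2) gives $\varphi_D(-x)=g_x+\zeta$, where $g_x=e^{xD-D^2/2}-1$. Put $V=\min(\tau|D|,1)$. Then $g_x\ge-V$, so $|g_x|\le g_x+2V$. By (4.3) and the mean value theorem, there are points $x_j\in-I_j$ with
$$|\mathsf Eg_{x_j}|\le4\eta\,\mathsf EV+\zeta,\qquad j=1,2 .$$

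Let $\theta=x_2/x_1\in[1/4,2/3]$ and $w=x_1D$. Then
$$\theta g_{x_1}-g_{x_2}=e^{-D^2/2}\big(\theta e^w+1-\theta-e^{\theta w}\big)+(1-\theta)\big(1-e^{-D^2/2}\big)\gtrsim\min(w^2,1)\gtrsim V^2 .$$
Indeed, $\theta e^w+1-\theta-e^{\theta w}$ vanishes at $w=0$, and its derivative $\theta(e^w-e^{\theta w})$ has the sign of $w$ and modulus $\gtrsim|w|$ on $[-1,1]$.

Taking expectations gives $\mathsf EV^2\lesssim\eta(\mathsf EV^2)^{1/2}+\zeta$. As $\eta\ge25/\tau$, it follows that $\mathsf EV^2\lesssim\eta^2$. Finally,
$$\mathsf E|D|\le\tau^{-1}\mathsf EV+\mathsf P(V=1)\lesssim\eta/\tau+\eta^2\lesssim A^2/\tau^2 .$$
Since $A^2e^{-A}$ is bounded, (4.1) completes the proof. □

## §5. Examples

Table 1 applies the theorems to five densities satisfying (A2). The fourth shows that the conditions of Theorems 3.2 and 3.3 differ.

**Table 1** Whether some wrong regression function can be hidden.

| Error density | $s_0$ | $C$ may depend on $X$ | $C$ independent of $X$ | Order of $\omega(u)$ |
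|---|---|---|---|---|
| normal (log-normal lifetimes) | $\infty$ | no | no | $(\log(1/u))^{-1/2}$ |
| $\exp(t-e^t)$ (Weibull) | 1 | yes | yes | 1 |
| logistic (log-logistic) | 1 | yes | yes | 1 |
| $(1+\lvert t\rvert)e^{-\lvert t\rvert}/4$ | 1 | yes | no | 1 |
| $\exp(-t-e^{-t})$ (Fréchet) | $\infty$ | no | no | $(\log(1/u))^{-1}$ |

The next two examples show that hidden functions arise as limits of ordinary fits. In both, $X$ is uniform, $m$ is continuous and $f(t)=\exp(t-e^t)$, so that $\lambda(t)=e^t$. They use only the familiar properties of competing exponential variables.

**Example 5.1** (Ignoring the censoring) Let $m$ be nonconstant. Let $e^C$ be exponential with any rate $c>0$, independent of $X$. The probability of being uncensored given $X=x$ is $\pi(x)=1/(1+ce^{m(x)})$. Put
$$m_0(x)=m(x)+\log\frac{\pi(x)}{\mathsf E\pi(X)} .$$
Then $\mathsf Ee^D=1$, and $e^D+ce^U=1/\mathsf E\pi(X)$ is constant. Hence
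$$\mathsf P(Z>t\mid X)=\exp\{-e^t/\mathsf E\pi(X)\},\qquad\lambda_*(t)=e^t\,\mathsf Ee^D=\lambda(t).$$
So $m_0$ is hidden, however light the censoring. Since $Z$ is independent of $X$, the function $m_0$ equals, up to a constant, the regression of $\min(Y,C)$ on $X$. This is the curve obtained by treating censored responses as if they were exact.

**Example 5.2** (Maximum likelihood) Let $m$ be any continuous function that is not affine. Let $m_0(x)=\alpha_0+\beta_0x$ minimize $\mathsf E[e^{m_0(X)-m(X)}-m_0(X)]$ over affine functions. Then
$$\mathsf E(e^D-1)=\mathsf E[X(e^D-1)]=0 .$$
Choose $\kappa>\max e^{d}$, and let $\mathsf P(R>t\mid X)=\exp\{-(\kappa-e^D)e^t\}$. Then $\kappa e^Z$ is standard exponential and independent of $(X,\delta)$, and $\mathsf E(\delta\mid X)=e^D/\kappa$. Again $\lambda_*=\lambda$.

Now fit the linear Weibull model with unknown intercept, slope and scale. At $(\alpha_0,\beta_0,1)$ its scores are, up to sign,
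$$\delta-e^Z,\qquad X(\delta-e^Z),\qquad\delta(1+Z)-Ze^Z .$$
All three have mean zero, because $\mathsf Ee^Z=1/\kappa$ and $\mathsf E(Ze^Z)=(1+\mathsf EZ)/\kappa$. The expected log-likelihood is strictly concave in $(\alpha/\sigma,\beta/\sigma,1/\sigma)$. By standard M-estimation theory [15, Chapter 5], the maximum likelihood estimator is $\sqrt n$-consistent for $(\alpha_0,\beta_0,1)$.

Theorem 3.1 therefore applies to the fitted line, for any $K$ and $h$ as in (A3). The linear model is false, yet $\widehat f_n$ converges to the true Weibull error density. The K-M estimators computed from the fitted line and from the true $m$ have the same limit, so a comparison of the two has no population discrepancy to detect.

These failures concern the pooled residuals $(Z_i,\delta_i)$, and the covariates still reveal them. By Lemma 3.1(i),
$$\mathsf E(\xi\mid X)=\int_{-\infty}^T\lambda(t)\varphi_D(t)\,\mathsf P(R>t\mid X)\,\mathrm dt$$
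has the sign of $d(X)$ under every censoring law. This is the signal that plots of martingale residuals against covariates [13] are designed to show.
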